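# On the residual empirical distribution function in autoregression of infinite order with outliers: sharp moment conditions and the least possible shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an autoregression of finite order be observed with outliers of intensity $\gamma n^{-1/2}$ and arbitrary distribution. Boldin showed that, for symmetric innovations, the symmetrized residual empirical distribution function differs from that of the innovations by a negligible remainder and a shift that is bounded over all outlier distributions.

We show that finite order is the exact limit of this property. If the coefficients are absolutely summable, infinitely many are nonzero, and the innovations are normal or Student, then no statistic has it. In ARMA models with a moving average part, the expansion holds for all estimators of the usual rates if and only if the outliers have a logarithmic moment. In ARFIMA models with $0<d<1/2$, the condition is a moment of order $1/(1+d)$.

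We then admit an extra error of asymptotic variance $\sigma^2$ and find, in three cases, the least possible bound for the shift as $\sigma\to0$, with its exact constant. For ARMA models whose coefficients have an exact geometric rate of decay, its order is $\ln\ln(1/\sigma)$ for normal innovations and $(\ln(1/\sigma))^{1/2}$ for Student innovations. For Gaussian ARFIMA models its order is $(\ln(1/\sigma))^{1/(2+2d)}$. Weighted residual distribution functions attain these bounds.

**Key words:** autoregression, ARMA, long memory, outliers, residuals, empirical distribution function, stochastic expansions, lower bounds.

## 1. Statement of the problem and results

Consider the stationary autoregression of finite or infinite order
$$v_t=\mu+u_t,\qquad u_t=\sum_{j\ge1}\beta_ju_{t-j}+\varepsilon_t,\qquad t\in\mathbb Z.\tag{1.1}$$
The following is assumed throughout. The innovations $\varepsilon_t$ are i.i.d. with distribution function (d.f.) $G$, mean zero, finite variance, and a density $g$ with bounded derivative. The coefficients satisfy $\sum|\beta_j|<\infty$, and $u_t$ is a moving average of $\varepsilon_s$, $s\le t$, with square summable weights. We put $\beta_0=-1$. The observations are
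$$y_t=v_t+z_t\xi_t,\qquad t=1,\dots,n.\tag{1.2}$$
The $z_t$ are i.i.d. Bernoulli variables with mean $\gamma_n=\min(1,\gamma n^{-1/2})$, and the outliers $\xi_t$ are i.i.d. with distribution $\Pi$. The three sequences $\{v_t\},\{z_t\},\{\xi_t\}$ are independent. Both $\gamma\ge0$ and $\Pi$ are unknown.

Let $G_n$ be the empirical d.f. of $\varepsilon_1,\dots,\varepsilon_n$, and let $\hat G_n$ be that of the residuals. Put $S_n(x)=[G_n(x)+1-G_n(-x)]/2$, and define $\hat S_n$ from $\hat G_n$ in the same way. For finite order and $n^{1/2}$-consistent estimators, Boldin [1], extending [2], proved that
$$n^{1/2}[\hat G_n(x)-G_n(x)]=g(x)\delta(\beta)n^{1/2}(\hat\mu_n-\mu)+\gamma\Delta(x,\Pi)+o_P(1),\tag{1.3}$$
where
$$\delta(\beta)=1-\sum_{j\ge1}\beta_j,\qquad \Delta(x,\Pi)=\sum_{j\ge0}[\mathsf EG(x+\beta_j\xi_1)-G(x)].$$
For symmetric $G$ this gives
$$n^{1/2}[\hat S_n(x)-S_n(x)]=\gamma\Delta_S(x,\Pi)+o_P(1),\qquad \Delta_S(x,\Pi)=\tfrac12[\Delta(x,\Pi)-\Delta(-x,\Pi)].\tag{1.4}$$
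Thus $\hat S_n$ loses nothing on clean data, while its shift is bounded over all $\Pi$. The robust tests of Pearson's type in [3] rest on this. We ask how far it extends beyond finite order.

We begin with the residual d.f. itself.

**Condition (A).** The coefficients are given by
$$1-\sum_{j\ge1}\beta_js^j=(1-s)^d\mathcal A(s)/\mathcal M(s),\qquad 0\le d<1/2.$$
The real polynomials $\mathcal A,\mathcal M$ equal one at zero, have no common zeros, and have no zeros in $|s|\le1$. Either $d>0$ (the ARFIMA case), or $d=0$ and $\mathcal M$ is not constant (the ARMA case).

Let $\theta$ consist of the coefficients of $\mathcal A$ and $\mathcal M$, together with $d$ in the ARFIMA case. Take any estimators such that
$$\hat\tau_n:=\big(n^{1/2}(\hat\theta_n-\theta),\ n^{1/2-d}(\hat\mu_n-\mu)\big)=O_P(1).\tag{1.5}$$
The residuals are
$$\hat\varepsilon_t=y_t-\hat\mu_n-\sum_{j=1}^{t-1}\beta_j(\hat\theta_n)(y_{t-j}-\hat\mu_n).\tag{1.6}$$
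Put $\omega(a)=\ln(1+|a|)$ if $d=0$, and $\omega(a)=|a|^{1/(1+d)}$ if $d>0$.

**Theorem 1.1.** *Let Condition (A) hold and let $\gamma>0$.*

*(a) If $\mathsf E\omega(\xi_1)<\infty$, then the series $\Delta(x,\Pi)$ converges, and under (1.5)*
$$\sup_x\big|n^{1/2}[\hat G_n(x)-G_n(x)]-g(x)\kappa_n-\gamma\Delta(x,\Pi)\big|=o_P(1).$$
*Here $\kappa_n=O_P(1)$ does not depend on $x$. For $d=0$ one can take $\kappa_n=\delta(\beta)n^{1/2}(\hat\mu_n-\mu)$. In particular, (1.4) holds for symmetric $G$.*

*(b) If $\mathsf E\omega(\xi_1)=\infty$, then already for $\hat\theta_n=\theta$, $\hat\mu_n=\mu$ we have $n^{1/2}\sup_x|\hat G_n(x)-G_n(x)|\to\infty$ in probability. For symmetric $G$ the same is true of $\hat S_n-S_n$.*

Next we allow arbitrary statistics $T_n=T_n(y_1,\dots,y_n)$. They may use the true $\mu$, $\beta_j$ and $G$, but not $\gamma$ or $\Pi$.

**Condition (B).** The density $g$ is even and strictly decreasing on $(0,\infty)$. Either it is normal, or $\ln g$ is Lipschitz, as for the Student and logistic laws.

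Let $N(a)$ be the number of $j\ge0$ with $|\beta_ja|\ge2$. Under Condition (A), $N(a)\asymp\omega(a)$ as $|a|\to\infty$; see (2.2).

**Theorem 1.2.** *Let Condition (B) hold, let infinitely many $\beta_j$ be nonzero, and fix $x>0$. Let $T_n$ be any statistics such that $n^{1/2}[T_n-S_n(x)]=o_P(1)$ when there are no outliers. Let $\omega_1\ge0$ be any function with $\liminf_{a\to\infty}\omega_1(a)/N(a)=0$. Then for every $\gamma>0$ there is a discrete $\Pi$ with $\mathsf E\omega_1(\xi_1)<\infty$ such that*
$$n^{1/2}[T_n-S_n(x)]\to-\infty$$
*in probability along a subsequence.*

So, under Condition (B), no other statistic satisfies (1.4) under a weaker moment condition than that of Theorem 1.1. Together with (1.4), Theorem 1.2 also gives a characterization.

**Corollary 1.1.** *Let Condition (B) hold and let $x>0$. The order of (1.1) is finite if and only if there are statistics for which $n^{1/2}[T_n-S_n(x)]$ is $o_P(1)$ for $\gamma=0$ and $O_P(1)$ for all $\gamma$ and $\Pi$.*

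For infinite order, therefore, a bounded shift must cost some accuracy on clean data. We say that $T_n$ belongs to the class $\mathcal T(\sigma,B)$ if, for every $\gamma\ge0$ and every $\Pi$,
$$n^{1/2}[T_n-S_n(x)]=\zeta_n+\gamma\Delta_n,\qquad|\Delta_n|\le B,\tag{1.7}$$
where $\zeta_n$ converges in distribution to a law with mean zero and variance at most $\sigma^2$. The shift $\Delta_n$ may be random. Let $B(\sigma)$ be the infimum of those $B$ for which this class is not empty. For finite order $B(0)<\infty$, while under the assumptions of Theorem 1.2 $B(0)=\infty$. Put
$$F(a)=G(x)-\tfrac12[G(x+a)+G(x-a)],\qquad F_\infty=G(x)-\tfrac12 .$$

**Theorem 1.3.** *Let Condition (A) hold and fix $x>0$. If $d=0$, assume also that $|\beta_j|^{1/j}\to e^{-\lambda}$ for some $\lambda>0$. Let $\sigma\to0$, and put $\ell=\ln(1/\sigma^2)$.*

*(a) If $d=0$ and $G$ is standard normal, then*
$$B(\sigma)\sim\frac{F_\infty}{2\lambda}\ln\ell .$$

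*(b) If $d=0$ and $G$ is Student's law with $\nu>2$ degrees of freedom, then*
$$B(\sigma)\sim F_\infty\Big(\frac{2\ell}{(\nu+1)\lambda}\Big)^{1/2}.$$

*(c) If $d>0$ and $G$ is standard normal, then, with $b_*=\lim_j j^{1+d}|\beta_j|$,*
$$B(\sigma)\sim\Big(\frac{4\ell}{\pi\sum_{j\ge0}\beta_j^2}\Big)^{1/(2+2d)}\int_0^\infty F(b_*u^{-1-d})\,du .$$

*In each case the bound is attained asymptotically by weighted residual d.f.'s (4.4), with suitable weights and any estimators that satisfy (1.5) for all $\gamma$ and $\Pi$.*

The extra assumption for $d=0$ holds whenever $\mathcal M$ has only one zero of least modulus, for example in every ARMA$(p,1)$ model. Student innovations with $d>0$ are not treated in Theorem 1.3.

**Remark 1.1.** Without outliers, residual expansions for infinite order and for ARMA models are due to Kreiss [4] and Bai [5]. It is well known that a moving average part spreads one outlier over all later residuals. Martin and Yohai [6] showed that this can make the influence functional unbounded even for estimators with bounded scores. Remedies for parameter estimation are studied in [7], [8]. We know of no earlier necessary and sufficient condition on $\Pi$ for (1.3), and of no lower bound in this problem that covers all statistics.

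**Remark 1.2.** Finding $B(\sigma)$ is a problem of Hampel's type [9]. Künsch [10] solved such a problem for the parameters of a finite autoregression. We use the second moment method for mixtures [11]. The use of complex analysis for bias–variance problems in mixtures is known, for example, from [12]. In case (c) it is needed for both bounds, and the weights that we construct are real numbers rather than indicators.

**Remark 1.3.** The proof of Theorem 1.1(a) uses only $n^{1/2}\gamma_n\to\gamma\ge0$ and bounds for $\mathsf E\varepsilon_1^2$, $g$ and $g'$. So the expansion is uniform in $\gamma\le\Gamma$ if (1.5) is. It also holds for the mixtures of [1, Theorem 1.2], with $G_0$ in place of $G$ in the limit.

## 2. Proof of Theorem 1.1

Put $b_j=-\beta_j$ for $j\ge0$, $b_j=0$ for $j<0$, and $z_t=0$ outside $1\le t\le n$. Let
$$\alpha_t=\sum_{j\ge0}b_jz_{t-j}\xi_{t-j},\qquad\alpha^m_t=\sum_{j=0}^mb_jz_{t-j}\xi_{t-j},\qquad\langle a\rangle=\min(1,|a|).$$
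The function $\langle\cdot\rangle$ is subadditive. Sums over $t$ run from $1$ to $n$, and $c,C$ denote positive constants. A variable with index $t$ is called predictable if it is a function of $\varepsilon_s$, $s<t$, and of all $z_s,\xi_s$. Note that $g$ is bounded and vanishes at infinity. We write $\mathbf 1_j$ for the $j$-th unit vector.

**Lemma 2.1.** *Fix $m$, and let $\mathbf v_t=(v_{t-j})_{j=1}^m$ and $\mathbf a_t=(z_{t-j}\xi_{t-j})_{j=0}^m$. If $h$ is a bounded Borel function with $h(\cdot,0)=0$, then in probability*
$$n^{-1/2}\sum_th(\mathbf v_t,\mathbf a_t)\to\gamma\sum_{j=0}^m\mathsf Eh(\mathbf v_0,\xi_1\mathbf 1_j).$$

**Proof.** The expected number of windows $[t-m,t]$ with two or more outliers is $O(n\gamma_n^2)=O(1)$. Hence the sum equals $\sum_j\sum_tz_{t-j}h(\mathbf v_t,\xi_{t-j}\mathbf 1_j)+O_P(1)$. Given $\{v_t\}$, the inner sum has variance $O(n^{1/2})$ and mean $\gamma_n\sum_{t>j}\int h(\mathbf v_t,a\mathbf 1_j)\Pi(da)$. The ergodic theorem completes the proof. ∎

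Suppose that $\sum_j\mathsf E\langle b_j\xi_1\rangle<\infty$. Then the series $\Delta(x,\Pi)$ converges uniformly, and
$$\mathsf E\sum_t\langle\alpha_t\rangle=O(n^{1/2}),\qquad\sup_x\Big|n^{-1/2}\sum_t[G(x-\alpha_t)-G(x)]-\gamma\Delta(x,\Pi)\Big|=o_P(1).\tag{2.1}$$
Indeed, $\mathsf E\sum_t\langle\alpha_t-\alpha_t^m\rangle\le n\gamma_n\sum_{j>m}\mathsf E\langle b_j\xi_1\rangle$, so it suffices to treat $\alpha_t^m$. As in Lemma 2.1, the sum is then $\sum_{j\le m}\sum_tz_t[G(x-b_j\xi_t)-G(x)]+O_P(1)$, uniformly in $x$. Each monotone function $n^{-1/2}\sum_tz_tG(x-b\xi_t)$ converges on $[-\infty,\infty]$ to a continuous limit, and therefore converges uniformly. Condition (A) has not been used so far.

Now let Condition (A) hold. If $d>0$, then (see [13, §13.2])
$$|b_j|\sim b_*j^{-1-d},\quad b_*>0,\qquad\sum_{j<t}b_j=O(t^{-d}),\qquad\mathsf Eu_0u_t=O(t^{2d-1}).$$
If $d=0$, the $b_j$ decrease geometrically. They eventually satisfy a linear recursion of order $q=\deg\mathcal M$, and they do not vanish eventually. Running the recursion backwards gives $\max_{0\le i<q}|b_{j+i}|\ge e^{-Cj}$ for large $j$. In both cases
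$$c\,\omega(a)\le N(a)\le\sum_j\langle b_ja\rangle\le C\omega(a)\quad\text{for large }|a|.\tag{2.2}$$

Near $\theta$ we have $|b_j(\theta')-b_j(\theta'')|\le c_j|\theta'-\theta''|$ for $j\ge1$. Here $c_j=Ce^{-cj}$ if $d=0$. If $d>0$ we can take $c_j=Cj^{-1-d/2}$, since differentiating the coefficients of $(1-s)^d$ in $d$ costs a factor $O(\ln j)$.

Let $\tau$ correspond to $(\theta',\mu')$ as in (1.5). The error of a residual computed from clean data is the predictable variable
$$e_t(\tau)=\sum_{j<t}b_j(\theta')(v_{t-j}-\mu')-\varepsilon_t .$$
We have $e_t(0)=-\sum_{j\ge t}b_ju_{t-j}$, so the bounds above give $\mathsf Ee_t^2(0)\le C/t$. For $|\tau|,|\tau'|\le\Theta$ and large $n$,
$$|e_t(\tau)-e_t(\tau')|\le|\tau-\tau'|H_t,\qquad H_t=Cn^{-1/2}\Big(1+\sum_{j\ge1}c_j|u_{t-j}|\Big)+Cn^{d-1/2}t^{-d}.$$
Since $\sum_t\mathsf EH_t^2=O(1)$, it follows that
$$\sum_t(|e_t(0)|+H_t)=O_P(n^{1/2}),\qquad\sum_t(e_t^2(0)+H_t^2)=O_P(\ln n).\tag{2.3}$$

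The next lemma uses monotone brackets, as in [1]. It includes weights for use in Section 4.

**Lemma 2.2.** *Let $w_t$, $a_t$ and $\rho_t\ge0$ be predictable, with*
$$|w_t|\le C,\qquad\sum_t|w_t|\langle a_t\rangle=O_P(n^{1/2}),\qquad\sum_t|w_t|\langle\rho_t\rangle=o_P(n^{1/2}).$$
*Suppose that, with probability tending to one, $|\tilde\varepsilon_t-\varepsilon_t-a_t-e_t(\hat\tau_n)|\le|\hat\tau_n|\rho_t$ for all $t$. Then, uniformly in $|x|\le n$,*
$$\sum_tw_t[I(\tilde\varepsilon_t\le x)-I(\varepsilon_t\le x)]=\sum_tw_t[G(x-a_t)-G(x)]-g(x)\sum_tw_te_t(\hat\tau_n)+o_P(n^{1/2}).$$

**Proof.** We may assume that $w_t\ge0$ and $|\hat\tau_n|\le\Theta$. For $\tau$ in a finite $\eta$-net of this ball, put
$$e_t^\pm=e_t(\tau)\pm\eta H_t,\qquad a_t^\pm=a_t+e_t^\pm\pm\Theta\rho_t .$$
At the net point nearest to $\hat\tau_n$ we have $a_t^-\le\tilde\varepsilon_t-\varepsilon_t\le a_t^+$ and $\sum_t|e_t^\pm-e_t(\hat\tau_n)|\le2\eta\sum_tH_t$. Since $\eta$ is arbitrary, it suffices to prove the expansion with $\varepsilon_t+a_t^\pm$ and $e_t^\pm$ in place of $\tilde\varepsilon_t$ and $e_t(\hat\tau_n)$.

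For adjacent points $x',x''$ of $n^{-1}\mathbb Z\cap[-n,n]$, consider the martingale
$$M=\sum_tw_t[I(\varepsilon_t+a_t^\pm\le x')-G(x'-a_t^\pm)-I(\varepsilon_t\le x'')+G(x'')].$$
The sum $V$ of its conditional variances is at most $C+C\sum_tw_t\langle a_t^\pm\rangle=O_P(n^{1/2})$, for all $x',x''$ at once. For increments bounded by $C$, Freedman's inequality [14] states that
$$\mathsf P(|M|\ge a,\ V\le b)\le2\exp\{-a^2/(2b+2Ca)\}.$$
With $b=n^{3/4}$, it shows that the maximum of $|M|$ over the $O(n^2)$ pairs is $o_P(n^{1/2})$. By monotonicity, passing to intermediate $x$ costs $O(1)$. So the indicators may be replaced by their conditional means. Finally,
$$|G(x-a_t^\pm)-G(x-a_t)+g(x)e_t^\pm|\le C\big(\langle\rho_t\rangle+|e_t^\pm|^2+|e_t^\pm|\langle a_t\rangle\big).$$
By (2.3) and the Cauchy–Schwarz inequality, the weighted sum of the right sides is $o_P(n^{1/2})$. ∎

**Proof of (a).** Apply Lemma 2.2 with $w_t=1$, $a_t=\alpha_t$ and $\rho_t=n^{-1/2}\sum_{j\ge1}c_jz_{t-j}|\xi_{t-j}|$. The condition on $a_t$ follows from (2.1) and (2.2). Further,
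$$n^{-1/2}\mathsf E\sum_t\langle\rho_t\rangle\le C\sum_{j=1}^n\mathsf E\langle n^{-1/2}c_j\xi_1\rangle\to0$$
by dominated convergence. For $d>0$ the domination comes from $n^{-1/2}c_j\le Cj^{-1-d}$, $j\le n$.

By (2.1), we obtain the expansion for $|x|\le n$, with $\kappa_n=-n^{-1/2}\sum_te_t(\hat\tau_n)=O_P(1)$. The functions $g$ and $\Delta$ vanish at infinity, and $\max_t|\varepsilon_t|<n$ with probability tending to one. Hence the expansion at $\pm n$ gives $1-\hat G_n(n)+\hat G_n(-n)=o_P(n^{-1/2})$. This covers $|x|>n$.

If $d=0$, then $\sum_t|e_t(0)|=O_P(1)$. The contribution of $\sum_{j<t}(b_j(\hat\theta_n)-b_j)u_{t-j}$ to $\kappa_n$ is at most
$$|\hat\tau_n|\,n^{-1}\sum_{j\ge1}c_j\Big|\sum_{s=1}^{n-j}u_s\Big|=O_P(n^{-1/2}).$$
Also $n^{-1}\sum_t\sum_{j<t}b_j(\hat\theta_n)\to\delta(\beta)$. This gives the stated form of $\kappa_n$.

**Proof of (b).** Let $f$ be the convolution of $g$ with the standard normal density. Then $f$ is bounded, $\int|f'|<\infty$, and
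$$\mathsf Ef(\varepsilon_1+a)=\frac1{2\pi}\int|\mathsf Ee^{is\varepsilon_1}|^2e^{-s^2/2}\cos(sa)\,ds\le\mathsf Ef(\varepsilon_1)-cI(|a|\ge1/2).$$
In this part $\hat\varepsilon_t=\varepsilon_t+\alpha_t+e_t(0)$. A martingale with $n$ bounded increments is $O_P(n^{1/2})$, and $|e_t(0)|>1/2$ for only $O_P(\ln n)$ indices. Therefore
$$\sum_t[f(\hat\varepsilon_t)-f(\varepsilon_t)]\le-c\sum_tI(|\alpha_t|\ge1)+O_P(n^{1/2}).\tag{2.4}$$

We must exclude cancellation between different outliers. Fix $m$ and put $\chi_t=I(|\alpha_t-\alpha_t^m|\ge1)$. Checking the cases $\chi_t=0$ and $\chi_t=1$ gives
$$I(|\alpha_t|\ge1)\ge I(|\alpha_t^m|\ge2)+\chi_t\Big(1-2\sum_{j=0}^mz_{t-j}\Big).$$
The variable $\chi_t$ depends only on the outliers before time $t-m$. So for $j\le m$ the sum $\sum_t\chi_t(z_{t-j}-\gamma_n)$ is a martingale with variance $O(n^{1/2})$. Since $2(m+1)\gamma_n<1$ for large $n$, Lemma 2.1 yields
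$$n^{-1/2}\sum_tI(|\alpha_t|\ge1)\ge\gamma\sum_{j=0}^m\mathsf P(|b_j\xi_1|\ge2)+o_P(1).$$
As $m\to\infty$, the last sum tends to $\mathsf EN(\xi_1)=\infty$.

Integration by parts bounds the modulus of the left side of (2.4) by $n\sup|\hat G_n-G_n|\int|f'|$. This proves the first assertion. If $G$ is symmetric, then $f$ is even, and the same bound holds with $\hat S_n-S_n$. Theorem 1.1 is proved.

## 3. Proof of Theorem 1.2

Under Condition (B), the function $F$ is even and Lipschitz, and it increases strictly from $0$ to $F_\infty$ on $[0,\infty)$. Put
$$D(a)=\sum_{j\ge0}F(b_ja).$$
Then $F(2)N(a)\le D(a)\le C|a|$ and $\Delta_S(x,\Pi)=-\int D\,d\Pi$.

Let $\varepsilon_t^*=\varepsilon_t+\alpha_t$, $t\in\mathbb Z$. Put $y_t=v_t$ for $t\le0$. Then $y_t-\mu$ satisfies the recursion (1.1) with innovations $\varepsilon^*_t$. Thus the observations are functions of the sequence $\varepsilon^*$, and these functions do not depend on $\gamma$ or $\Pi$. The same is true of
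$$X_n=n^{1/2}[T_n-S_n^*(x)],$$
where $S_n^*$ is the symmetrized empirical d.f. of $\varepsilon_1^*,\dots,\varepsilon_n^*$. For bounded outliers, (2.1) and Chebyshev's inequality for the martingale part give
$$n^{1/2}[T_n-S_n(x)]=X_n-\gamma\int D\,d\Pi+o_P(1).\tag{3.1}$$

**Lemma 3.1.** *Let $\sum_{l\in\mathbb Z}|r_l|<\infty$, and let $\{z'_t\}$ be an independent copy of $\{z_t\}$. Then*
$$\mathsf E\exp\Big\{\sum_{t,s}z_tz'_sr_{t-s}\Big\}\to\exp\Big\{\gamma^2\sum_l(e^{r_l}-1)\Big\}.$$

**Proof.** Put $U_t=\sum_sz'_sr_{t-s}$ and $N'=\sum_sz_s'$. Then $|U_t|\le C$ and $\sum_t|U_t|\le CN'$. The conditional expectation given $\{z'_s\}$ equals
$$\prod_t[1+\gamma_n(e^{U_t}-1)]\le\exp(C\gamma_nN').$$
The right side is bounded in $L^2$, so it suffices to find the limit in probability. The logarithm of the product is $\gamma_n\sum_t(e^{U_t}-1)+O(\gamma_n^2N')$. Expanding $e^{U_t}=\prod_s[1+z'_s(e^{r_{t-s}}-1)]$, we get
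$$\Big|e^{U_t}-1-\sum_sz'_s(e^{r_{t-s}}-1)\Big|\le C\sum_{s<s'}z'_sz'_{s'}|r_{t-s}r_{t-s'}|.$$
The sum over $t$ of the right sides has expectation $O(n\gamma_n^2)=O(1)$. Finally, $\gamma_n\sum_sz'_s\sum_t(e^{r_{t-s}}-1)\to\gamma^2\sum_l(e^{r_l}-1)$ by Chebyshev's inequality. ∎

Define
$$Q(a,a')=\int\frac{g(u-a)g(u-a')}{g(u)}\,du=1+\int\Big(\frac{g(u-a)}{g(u)}-1\Big)\Big(\frac{g(u-a')}{g(u)}-1\Big)g(u)\,du .$$
For the standard normal law, $Q(a,a')=e^{aa'}$. In both cases of Condition (B), $Q(a,a')\le e^{C|aa'|}$ on bounded sets.

Let the outliers be bounded, so that $\{\alpha_t\}$ is bounded and summable. Then the partial products of $g(\varepsilon_t^*-\alpha_t)/g(\varepsilon_t^*)$, for fixed $\{\alpha_t\}$, form an $L^2$-bounded martingale under the law $\mathsf P_0$ of $\varepsilon^*$ without outliers. Averaging its limit over the outliers gives the density $L_n$ of the law of $\varepsilon^*$ with respect to $\mathsf P_0$. For two such densities,
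$$\mathsf E_0L_nL_n'=\mathsf E\prod_{t\in\mathbb Z}Q(\alpha_t,\alpha'_t),\tag{3.2}$$
where $\{\alpha_t\}$ and $\{\alpha'_t\}$ are independent.

Lemma 3.1 with $r_l=C\sum_j|b_jb_{j+l}|$ now shows that $\mathsf E_0L_n^2=O(1)$. By assumption $X_n=o_P(1)$ under $\mathsf P_0$. By the Cauchy–Schwarz inequality, this remains true with bounded outliers. So (3.1) gives
$$n^{1/2}[T_n-S_n(x)]\to-\gamma\int D\,d\Pi\quad\text{for every $\Pi$ with bounded support.}\tag{3.3}$$

We finish with a gliding hump construction. Put $n_0=1$. At step $k$, choose $a_k$ such that
$$N(a_k)\ge k2^kn_{k-1},\qquad\omega_1(a_k)\le k^{-3}N(a_k),$$
and put $p_k=k/N(a_k)$. Let $\Pi_k$ have masses $p_i$ at $a_i$ for $i\le k$, and the remaining mass at zero. Then $\int D\,d\Pi_k\ge F(2)k$. By (3.3) there is $n_k>n_{k-1}$ such that, under $\Pi_k$,
$$\mathsf P\big(n_k^{1/2}[T_{n_k}-S_{n_k}(x)]>-\gamma F(2)k/2\big)\le1/k .$$

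Let $\Pi=\lim\Pi_k$. Then $\mathsf E\omega_1(\xi_1)\le\omega_1(0)+\sum k^{-2}<\infty$. Replacing $\Pi_k$ by $\Pi$ changes the last probability by at most $n_k\sum_{i>k}p_i\le2^{-k}$. Theorem 1.2 is proved.

## 4. Proof of Theorem 1.3

As $a\to\infty$,
$$D(a)\sim\frac{F_\infty}\lambda\ln a\quad(d=0),\qquad D(a)\sim a^{1/(1+d)}\int_0^\infty F(b_*u^{-1-d})\,du\quad(d>0).\tag{4.1}$$
For the first relation, split the sum at $j=(1\pm\eta)\lambda^{-1}\ln a$. The second follows by dominated convergence.

### 4.1. Lower bounds

Let $T_n\in\mathcal T(\sigma,B)$, and let $\Pi$ be concentrated at a point $a$. Pass to a subsequence along which $(\zeta_n,\Delta_n)$ converges in distribution for all rational $\gamma>0$ and $a$. Denote by $\gamma k_\gamma(a)$ the mean of the limit law of $X_n$. By (1.7) and (3.1), $|k_\gamma(a)-D(a)|\le B$. Along some sequence $\gamma\to0$, the functions $k_\gamma$ converge on the rationals to a function $k$, and
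$$|k(a)-D(a)|\le B.\tag{4.2}$$

Let $X_n^M$ be $X_n$ clipped to $[-M,M]$, and let $L_{n,i}$ be the density $L_n$ for the point $a_i$. For finitely many real numbers $q_i$,
$$\Big(\sum_iq_i\mathsf E_0[X_n^M(L_{n,i}-1)]\Big)^2\le\mathsf E_0(X_n^M)^2\sum_{i,i'}q_iq_{i'}(\mathsf E_0L_{n,i}L_{n,i'}-1).$$
In this inequality we let $n\to\infty$ and then $M\to\infty$, divide by $\gamma^2$, and let $\gamma\to0$.

For normal $G$, put $r_l=\sum_jb_jb_{j+l}$. Then (3.2) and Lemma 3.1 give
$$\Big(\sum_iq_ik(a_i)\Big)^2\le\sigma^2\sum_{i,i'}q_iq_{i'}\sum_l(e^{a_ia_{i'}r_l}-1)=\sigma^2\sum_{m\ge1}\frac{s_m}{m!}\Big(\sum_iq_ia_i^m\Big)^2,$$
where $s_m=\sum_lr_l^m$. The sequence $(r_l^m)_l$ is positive definite, so $0\le s_m\le Cr_0^m$. By the Riesz representation theorem,
$$k(a)=\sum_{m\ge1}k_m(s_m/m!)^{1/2}a^m,\qquad\sum_mk_m^2\le\sigma^2.$$
Thus $k$ extends to an entire function, (4.2) holds for all real $a$, and
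$$|k(z)|\le C\sigma\exp(r_0|z|^2/2),\qquad z\in\mathbb C.\tag{4.3}$$

**Case (a).** Take $a=(\ell/r_0)^{1/2}$. Then $B\ge D(a)-C$, and (4.1) gives the required bound.

**Case (b).** For the Student density, $g(u-a)/g(u)\le(1+|a|)^{\nu+1}$. Hence
$$\ln Q(a,a')\le(\nu+1)\ln\big(1+\min(|a|,|a'|)\big).$$
The right side is subadditive in each argument. We use a single point $a>0$ and apply Lemma 3.1 with
$$r_l=(\nu+1)\sum_j\ln\big(1+a\min(|b_j|,|b_{j+l}|)\big).$$
This gives $k^2(a)\le\sigma^2\sum_l(e^{r_l}-1)\le\sigma^2e^{r_0}\sum_lr_l$. Here $\sum_lr_l\le Ca$ and $r_0\sim(\nu+1)(\ln a)^2/(2\lambda)$.

Choose rational $a$ with $\ln a\sim(1-\eta)(2\lambda\ell/(\nu+1))^{1/2}$. Then $|k(a)|\le1$ for small $\sigma$, and so $B\ge D(a)-1$. It remains to use (4.1) and let $\eta\to0$.

**Case (c).** Here (4.3) at a single point does not give the right constant. We also use that (4.2) holds on the whole line.

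Put $R^2=4\ell/\pi$, so that $\sigma=e^{-\pi R^2/8}$. The bound to be proved is $o(R)$, so we may assume $B\le R$. For $\tilde k(z)=k(zr_0^{-1/2})$ we have
$$|\tilde k(z)|\le Ce^{|z|^2/2-\pi R^2/8}\quad(z\in\mathbb C),\qquad|\tilde k(z)|\le Cz\quad(z\ge R).$$
Consider the domain and the harmonic function
$$\Omega=\{\operatorname{Re}z>0,\ \operatorname{Re}z^2>R^2/2\}\setminus[R,\infty),\qquad U(z)=\operatorname{Re}\int_R^z(R^2-s^2)^{1/2}\,ds,$$
where the root is the principal one.

On both sides of the slit $[R,\infty)$ we have $U=0$. On the boundary hyperbola $(R^2-z^2)^{1/2}=\bar z$, so $U-|z|^2/2$ is constant there. At the vertex $z=R/\sqrt2$ we have $U=R^2/4-\pi R^2/8$. Hence the constant is $-\pi R^2/8$.

It follows that the subharmonic function $\ln|\tilde k(z)/z|-U(z)$ is at most $C$ on $\partial\Omega$, with $C$ independent of $R$. It is bounded above by $O(|z|^2)$ at infinity. The upper and lower halves of $\Omega$ each lie in a sector of opening $\pi/4$, so the function is bounded above in each half by the Phragmén–Lindelöf theorem. By the maximum principle it is then at most $C$ in all of $\Omega$.

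Since $U(R-1)\le-\frac23R^{1/2}$, we obtain $|\tilde k(R-1)|\le1$ for large $R$. Therefore
$$B\ge D\big((R-1)r_0^{-1/2}\big)-1 .$$
As $r_0=\sum_{j\ge0}\beta_j^2$, (4.1) gives the required bound.

### 4.2. Weighted residual distribution functions

Fix $K\ge1$ and an integer $J\ge0$. Put $K_j=K+\ln j$ in cases (a) and (c), and $K_j=K+j^3$ in case (b). For a sequence $\mathbf y=(y^{(1)},y^{(2)},\dots)$, indexed by lags, let
$$W(\mathbf y)=W^0(\mathbf y)W^1(\mathbf y),\qquad W^0(\mathbf y)=\prod_{j>J}I(|y^{(j)}|\le K_j),$$
where $W^1$ is a bounded Borel function of finitely many coordinates.

Let $\bar y_t$ be $y_t$ clipped at the levels $\pm K_{\lfloor n^{1/3}\rfloor}$, and let $\bar y_t=0$ for $t\le0$. Let $\tilde\varepsilon_t$ be the residual (1.6) with $\bar y_{t-j}$ in place of $y_{t-j}$ for $j\ge1$. Define
$$T_n=\frac12+\frac{\sum_tw_tI(-x<\tilde\varepsilon_t\le x)}{2\sum_tw_t},\qquad w_t=W(\bar y_{t-1},\bar y_{t-2},\dots),\tag{4.4}$$
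with $T_n=1/2$ if the denominator vanishes.

Let $\mathbf v=(v_{-1},v_{-2},\dots)$, and suppose that $\bar w=\mathsf EW(\mathbf v)>0$. Put
$$W_0(a)=\bar w,\qquad W_j(a)=\mathsf EW(\mathbf v+a\mathbf 1_j)\quad(j\ge1),$$
$$D_W(a)=\bar w^{-1}\sum_{j\ge0}W_j(a)F(b_ja).$$
Since $|a|\,\mathsf P(|v_0+a|\le K_j)\le K_j+\mathsf E|v_0|$, we have for all $a$
$$\mathsf EW^0(\mathbf v+a\mathbf 1_j)\,F(b_ja)\le\min(F_\infty,C|b_j|K_j),\qquad j>J,\tag{4.5}$$
with $C$ independent of $K$ and $J$. In particular, $D_W$ is bounded.

**Lemma 4.1.** *For all $\gamma$ and $\Pi$, the variable $n^{1/2}[T_n-S_n(x)]$ is asymptotically normal with mean $-\gamma\int D_W\,d\Pi$ and variance at most $\sigma_W^2=\bar w^{-2}\operatorname{Var}W(\mathbf v)$. Hence $T_n\in\mathcal T(\sigma_W,\sup|D_W|)$.*

**Proof.** With probability tending to one, no clean observation is clipped. The expected number of clipped outliers is $o(n^{1/2})$. Put $\bar\xi_t=\bar y_t-v_t$ and
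$$a_t=z_t\xi_t+\sum_{j\ge1}b_jz_{t-j}\bar\xi_{t-j},\qquad\rho_t=n^{-1/2}\sum_{j\ge1}c_jz_{t-j}|\bar\xi_{t-j}|.$$
Always $|\bar\xi_t|\le|\xi_t|+2|v_t|$. If $w_t\ne0$, then also $|\bar\xi_{t-j}|\le K_j+|v_{t-j}|$ for $j>J$. As $\sum_j(|b_j|+c_j)K_j<\infty$, the assumptions of Lemma 2.2 hold.

Apply that lemma at $x$ and at $-x$. The terms with $g$ cancel. With $\bar w_n=n^{-1}\sum_tw_t$ and the centred variables $I_t=\frac12I(|\varepsilon_t|\le x)-F_\infty$, we get
$$\bar w_n\,n^{1/2}[T_n-S_n(x)]=n^{-1/2}\sum_t(w_t-\bar w_n)I_t-n^{-1/2}\sum_tw_tF(a_t)+o_P(1).\tag{4.6}$$

For large fixed $m$, let $w_t^m$ be the weight computed from the unclipped $y_{t-1},\dots,y_{t-m}$, with the product in $W^0$ stopped at $j=m$. Apart from $o_P(n^{1/2})$ indices, $w_t\ne w_t^m$ only on the event
$$A_t=\{|\bar y_{t-j}|>K_j\text{ for some }j>m\}.$$
This event is independent of $z_t,\dots,z_{t-m}$. Because of the clipping, only lags $j\le n^{1/3}$ can cause it. Thus
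$$\mathsf P(A_t)\le\pi_m+n^{1/3}\gamma_n,\qquad\pi_m=\sum_{j>m}\mathsf P(|v_0|>K_j)=o(1/m).$$
By the ergodic theorem for $w_t^m$, we conclude that $\bar w_n\to\bar w$ and $n^{-1}\sum_tw_t^2\to\mathsf EW^2(\mathbf v)$. The martingale central limit theorem now applies to the first sum in (4.6). Its limit variance is $\operatorname{Var}I_1\cdot\operatorname{Var}W(\mathbf v)$.

Up to $o_P(1)$, the variable $n^{-1/2}\sum_t|w_tF(a_t)-w_t^mF(\alpha_t^m)|$ is bounded by one with expectation at most
$$C\sum_{j>m}|b_j|K_j+Cm\pi_m+o(1).$$
Lemma 2.1 gives the limit of $n^{-1/2}\sum_tw_t^mF(\alpha_t^m)$. By (4.5) and $m\pi_m\to0$, this limit tends to $\gamma\bar w\int D_W\,d\Pi$ as $m\to\infty$. ∎

### 4.3. Choice of the weights

**Case (a).** Take $J=0$ and $W^1=1$. For large $K$ we have $1-\bar w\le e^{-cK^2}$. So $\sigma_W\le\sigma$ if $K=C\ell^{1/2}$. By (4.5),
$$\sup|D_W|\le(1+o(1))F_\infty\lambda^{-1}\ln K,$$
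which is the required bound.

**Case (b).** For a large integer $L$, put $A=e^{\lambda L}$, $M=J=L^4$ and $K=e^{L^3}$. Say that $\mathbf y$ has a *spike*  at lag $j$ if $|y^{(j)}|>A$ and $|y^{(i)}|\le M$ for all other $i$ with $j-L\le i\le j+L^3$. Let $W^1$ be the indicator that there is no spike at the lags $L<j\le J$.

Suppose that the clean process has a spike at time $s$. In the identities $\varepsilon_{s+j}=\sum_ib_iu_{s+j-i}$, $1\le j\le L$, the times before $s-L^3$ contribute at most one, except with probability $Ce^{-cL^3}$. Outside this exceptional event,
$$|\varepsilon_{s+j}-b_ju_s|\le CM,\qquad j=1,\dots,L.$$
These innovations are independent of $u_s$, and $\mathsf P(|\varepsilon_1-a|\le CM)\le C'M^{\nu+2}(1+|a|)^{-\nu-1}$. So the probability of a spike at a given lag is at most
$$Ce^{-cL^3}+\prod_{j=1}^L\frac{C'M^{\nu+2}}{(1+|b_j|A/2)^{\nu+1}}=\exp\{-(1+o(1))(\nu+1)\lambda L^2/2\}.$$
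Also $1-\mathsf EW^0(\mathbf v)\le C/K$ by Chebyshev's inequality. Hence $\sigma_W^2$ obeys the same exponential bound.

If $|a|\le2A$, then $\bar wD_W(a)\le D(2A)\sim F_\infty L$. If $|a|>2A$ and $L<j\le J$, then $\mathbf v+a\mathbf 1_j$ has a spike at lag $j$ unless some clean value in its window exceeds $M$ in modulus. Thus $W_j(a)\le CL^3/M^2=CL^{-5}$. By (4.5), the lags $j>J$ contribute $o(1)$. So in this case $\bar wD_W(a)\le F_\infty(L+1)+o(1)$.

Taking $L\sim(1+\eta)(2\ell/((\nu+1)\lambda))^{1/2}$ and letting $\eta\to0$ proves (b).

**Case (c).** We need a function with very small variance under $N(0,1)$ whose mean under $N(a,1)$ is close to $I(|a|>R)$. The indicator of $|\cdot|>R$ has second moment $e^{-(1/2+o(1))R^2}$. The next lemma improves $1/2$ to $\pi/4$.

Fix $0<\eta<1/4$ and an infinitely differentiable probability density $q$ supported in $[1,1+\eta]$. Put $f(u)=\int_0^uq$. Let $Z$ be standard normal.

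**Lemma 4.2.** *For large $R$ there are bounded, uniformly continuous real functions $\psi=\psi_R$ such that*
$$\mathsf E\psi^2(Z)\le e^{-(\pi/4-\eta)R^2},\qquad\sup_a|\mathsf E\psi(Z+a)-f(a^2/R^2)|\to0\quad(R\to\infty).$$

**Proof.** Let $\mathcal H$ be the complex $L^2$ space of the standard normal law, and let $\mathrm{He}_m$ be the monic Hermite polynomials. For complex $|\tau|<1$, put
$$h_\tau=\sum_{m\ge0}\frac{(i\tau/2)^m}{m!}\mathrm{He}_{2m}.$$
From $\mathsf E\,\mathrm{He}_m(Z+a)=a^m$ and $\|\mathrm{He}_m\|^2=m!$ we get
$$\mathsf Eh_\tau(Z+a)=e^{i\tau a^2/2},\qquad\|(h_\tau-1)/\tau\|^2\le\|h_\tau\|^2=(1-|\tau|^2)^{-1/2}.$$
Let $\hat q(s)=(2\pi)^{-1}\int q(u)e^{-isu}du$ and $\Lambda=R^2/2$. Define
$$\psi^*=\int_{\mathbb R}\hat q(\Lambda t)\,\frac{h_{\tanh t}-1}{i\tanh t}\,\frac{dt}{\cosh^2t}\in\mathcal H,\qquad k^*(a)=\mathsf E\psi^*(Z+a).\tag{4.7}$$

*The norm.* The function $\tanh$ maps the strip $|\operatorname{Im}t|<\pi/4$ onto the unit disc, and
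$$1-|\tanh t|^2=\cos(2\operatorname{Im}t)/|\cosh t|^2 .$$
So the integrand in (4.7) is holomorphic in this strip, and it decays exponentially in every closed substrip. Move the contour to $\operatorname{Im}t=-(\pi/4-\eta/2)$. There $|\hat q(\Lambda t)|\le e^{-(\pi/4-\eta/2)\Lambda}$, and therefore
$$\|\psi^*\|^2\le C_\eta e^{-(\pi/4-\eta/2)R^2}.$$

*The mean.* By the substitution $\tau=\tanh t$ and by Fourier inversion,
$$k^*(a)=\int_{-1}^1\hat q(\Lambda\operatorname{artanh}\tau)\frac{e^{i\tau a^2/2}-1}{i\tau}d\tau,\qquad f(a^2/R^2)=\int_{\mathbb R}\hat q(\Lambda\tau)\frac{e^{i\tau a^2/2}-1}{i\tau}d\tau .$$
For every $a$, their difference is at most
$$2\int_{\mathbb R}\big|\hat q\big(\Lambda\operatorname{artanh}(s/\Lambda)\big)I(|s|<\Lambda)-\hat q(s)\big|\frac{ds}{|s|}.$$
This tends to zero by dominated convergence, since $\hat q$ is Lipschitz and rapidly decreasing on $\mathbb R$, and $|\Lambda\operatorname{artanh}(s/\Lambda)|\ge|s|$.

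*Boundedness.* Let $\mathcal E$ be the closure, in $\mathcal H\times C_b(\mathbb R)$, of the pairs $(\psi,\mathsf E\psi(Z+\cdot))$ with $\psi$ bounded and uniformly continuous. The map $\tau\mapsto(h_\tau,e^{i\tau a^2/2})$ is holomorphic from the open upper half-disc into $\mathcal H\times C_b(\mathbb R)$. For $\tau=is$, $0<s<1$, its value lies in $\mathcal E$, because
$$h_{is}(u)=(1-s)^{-1/2}\exp\{-su^2/(2-2s)\}.$$
By the identity theorem in the quotient by $\mathcal E$, all its values lie in $\mathcal E$. Also $(1,1)\in\mathcal E$.

Now move the contour in (4.7) to $\operatorname{Im}t=\pi/8$. On this line $\tanh t$ lies in the upper half-disc and stays away from zero. So $(\psi^*,k^*)$ is a norm convergent integral of elements of $\mathcal E$, and it belongs to $\mathcal E$. The real part of a sufficiently close bounded approximation has both required properties. ∎

Fix $m\ge1$ so large that $b_j\ne0$ for $j\ge m$. Put
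$$\mathbf b^l=(b_{l-m},\dots,b_{l+m})\in\mathbb R^{2m+1},\qquad\varrho=|\mathbf b^0|.$$
For $\mathbf e\in\mathbb R^{2m+1}$, let $\mathbf e^\parallel$ be its coordinate along $\mathbf b^0/\varrho$, and let $\mathbf e^\perp$ be its orthogonal part. We claim that
$$|(\mathbf b^l)^\perp|\ge c|\mathbf b^l|,\qquad l\ne0.\tag{4.8}$$
The first $m$ entries of $\mathbf b^0$ vanish, and its middle entry is one. For $l<0$ the middle entry of $\mathbf b^l$ vanishes, and $\mathbf b^l=0$ for $l<-m$. For $l>0$ one of the first $m$ entries of $\mathbf b^l$ is nonzero. Finally, $|b_{l-1}|/|\mathbf b^l|\to(2m+1)^{-1/2}$ as $l\to\infty$. These facts give (4.8).

Define
$$\Psi(\mathbf e)=\psi(\mathbf e^\parallel)\min\{1,(2-R^{-1/2}|\mathbf e^\perp|)_+\}.$$
Let $\mathbf Z$ be standard normal in $\mathbb R^{2m+1}$. The two factors of $\Psi$ are independent at any translate of $\mathbf Z$. Uniformly in $a$ and $l\ne0$, as $R\to\infty$,
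$$\mathsf E\Psi(\mathbf Z+a\mathbf b^0)=f(a^2\varrho^2/R^2)+o(1),\qquad|\mathsf E\Psi(\mathbf Z+a\mathbf b^l)|\le e^{-cR^2}.\tag{4.9}$$
The first relation follows from Lemma 4.2. For the second there are two cases. If $|a\mathbf b^l|\le R/2$, the Cauchy–Schwarz inequality bounds the mean of the first factor by $\|\psi\|e^{R^2/8}\le e^{-R^2/8}$. Otherwise that mean is at most $2$ in modulus, while the second factor has mean at most $e^{-cR^2}$ by (4.8).

For a sequence $\mathbf y$, form the residuals $e^{(i)}=\sum_{l\ge0}b_l(y^{(i+l)}-\mu)$ and put
$$W^1(\mathbf y)=1-\sum_{i=m+1}^{J-m}\Psi(e^{(i+m)},\dots,e^{(i-m)}).$$
This function depends on infinitely many coordinates, but we may treat it as admissible in Lemma 4.1. Indeed, the tails of the series $e^{(i)}$ are uniformly small on $\{W^0=1\}$, and $\Psi$ is uniformly continuous. Cutting the series at a remote lag thus changes $W$ by at most an arbitrarily small multiple of $W^0$. By (4.5), it changes $\sigma_W$ and $\sup|D_W|$ arbitrarily little.

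Take $K=C_1R$, with $C_1$ so large that $1-\mathsf EW^0(\mathbf v)\le e^{-R^2}$. Take $J=\lceil C_2R^{1/(1+d)}\rceil$. The sum of (4.5) over $j>J$ is $O(KJ^{-d}+1)$, so it is at most $\eta R^{1/(1+d)}$ if $C_2$ is large. The $L^2$ norm of $W(\mathbf v)-1$ is at most $e^{-R^2/2}+J\|\psi\|$. Hence $\bar w\to1$, and for large $R$
$$\sigma_W^2\le e^{-(\pi/4-2\eta)R^2}.\tag{4.10}$$

At $\mathbf y=\mathbf v+a\mathbf 1_j$, the argument of the $i$-th term of $W^1$ is
$$(\varepsilon_{-i-m},\dots,\varepsilon_{-i+m})+a\mathbf b^{j-i}.$$
So $W^1$ depends only on $\varepsilon_{-J},\dots,\varepsilon_{-1}$, and it is independent of $W^0$. By (4.9), uniformly in $a$ and $j$, its mean is $1-f(a^2\varrho^2/R^2)+o(1)$ for $m<j\le J-m$, and $1+o(1)$ for all other $j$.

Put $a_R=R(1+\eta)^{1/2}/\varrho$. If $|a|\le a_R$, then $|D_W(a)|\le(1+o(1))D(a_R)$. If $|a|>a_R$, then $f(a^2\varrho^2/R^2)=1$, and so
$$|D_W(a)|\le O(m)+o(J)+(1+o(1))\eta R^{1/(1+d)}.$$
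Thus, for large $R$,
$$\sup|D_W|\le D(a_R)+2\eta R^{1/(1+d)}.$$
By (4.10), we have $\sigma_W\le\sigma$ for $R^2=\ell/(\pi/4-2\eta)$. Apply (4.1), and then let $\eta\to0$ and $m\to\infty$, so that $\varrho^2\to\sum_{j\ge0}\beta_j^2$. The resulting upper bound coincides with the lower bound of Section 4.1. Theorem 1.3 is proved.

## References

[1] Boldin M.V. On stochastic expansions of empirical distribution function of residuals in autoregression schemes. arXiv:2108.05903, 2021.

[2] Boldin M.V., Petriev M.N. On the empirical distribution function of residuals in autoregression with outliers and Pearson's chi-square type tests. Math. Methods Statist., 2018, v. 27, no. 4.

[3] Boldin M.V. On symmetrized Pearson's type test in autoregression with outliers: robust testing of normality. arXiv:2003.07878, 2020.

[4] Kreiss J.-P. Estimation of the distribution function of noise in stationary processes. Metrika, 1991, v. 38, p. 285–297.

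[5] Bai J. Weak convergence of the sequential empirical processes of residuals in ARMA models. Ann. Statist., 1994, v. 22, p. 2051–2061.

[6] Martin R.D., Yohai V.J. Influence functionals for time series. Ann. Statist., 1986, v. 14, p. 781–818.

[7] Muler N., Peña D., Yohai V.J. Robust estimation for ARMA models. Ann. Statist., 2009, v. 37, p. 816–840.

[8] Yang Y., Sandberg R. Subsample-based estimation under dynamic contamination. arXiv:2604.17676, 2026.

[9] Hampel F.R. The influence curve and its role in robust estimation. J. Amer. Statist. Assoc., 1974, v. 69, p. 383–393.

[10] Künsch H. Infinitesimal robustness for autoregressive processes. Ann. Statist., 1984, v. 12, p. 843–863.

[11] Ingster Yu.I., Suslina I.A. Nonparametric Goodness-of-Fit Testing under Gaussian Models. Springer, 2003.

[12] Polyanskiy Y., Suresh A.T., Wu Y. Sample complexity of population recovery. Proc. Conference on Learning Theory, 2017.

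[13] Brockwell P.J., Davis R.A. Time Series: Theory and Methods, 2nd ed. Springer, 1991.

[14] Freedman D.A. On tail probabilities for martingales. Ann. Probab., 1975, v. 3, p. 100–118.
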